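# Semialgebraic Maximal Invariant Sets: Decision and Computation for Markov Chains and Linear Systems with Polyhedral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal invariant set of a Markov chain, or of any discrete-time linear system, with rational coefficients and rational polyhedral safety constraints. The usual iteration for this set may run forever, and the set may have a curved boundary or no finite description. We give an algorithm that always halts, and that either returns an exact semialgebraic description or correctly reports that none exists. It needs no assumption on the spectrum or the steady state. When no such description exists, the set is not definable in any o-minimal expansion of the real field, so exponentials and logarithms do not help. Deciding which case holds is complete for the existential theory of the reals, even for positive doubly stochastic chains under density upper bounds.

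## I. Introduction

### A. Background

The initial conditions from which a system obeys its safety constraints forever form its maximal invariant set. For linear dynamics and polyhedral constraints, this set is usually computed by the iteration of Gilbert and Tan [1], which appends the constraints of later time steps until they become redundant. The iteration terminates if the system is asymptotically stable and the safe set is a polytope with the origin in its interior, and the number of steps can then be bounded [2], [3]. Janak and Açıkmeşe [4] adapted it to the distribution of a Markov chain, with an application to swarm guidance. They proved termination for ergodic chains whose steady state satisfies every constraint strictly, and they designed chains to have this property.

One bin filled to capacity at steady state is enough to violate that hypothesis. Without such hypotheses, the maximal invariant set of a linear system can be a disc [2]. Dai and Xia [5] gave an example in three variables where it is not even semialgebraic, along with an algorithm for homogeneous systems in two variables. Testing whether one given distribution belongs to the set is as hard as the Positivity Problem for linear recurrences [6], for which we know of no decision procedure. This raises the question of whether an exact finite description can be recognized and found whenever there is one.

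Several related questions have answers. Farina and Benvenuti [7], [8] characterized, in terms of eigenvalues, when the cone generated by one orbit is polyhedral. By duality, this concerns a single homogeneous constraint. Tiwari [9] decided whether a linear loop has an infinite run, and Frohn et al. [10] decided whether its runs have bounded length when the eigenvalues are real. Closest to us in method, Fijalkow et al. [11] and Almagor et al. [12] decide whether *some* semialgebraic invariant separates one given orbit from a target. In that problem, too, o-minimal invariants give nothing more than semialgebraic ones [12]. We borrow from this line of work the compact group generated by the phases of the eigenvalues. Those results do not determine the maximal invariant set, which accounts for all orbits at once.

In this paper, we answer the question for all rational linear systems with rational polyhedral constraints. We first enlarge the iteration by the limits of the propagated constraints, which form finitely many tori. The enlarged iteration terminates exactly when a finite description exists. We then decide whether it terminates, by a test that removes the growth rates of a constraint one at a time. Finally, we determine the complexity of this decision and show that Markov chains with density bounds are as hard as the general case.

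### B. Notation

$\Delta$ is the probability simplex, $\mathbf 1$ is the vector of ones, and $\mathcal P(G,g)=\{x\mid Gx\le g\}$. Markov matrices are column stochastic. The torus $\mathbb T^r$ consists of the $w\in\mathbb C^r$ with all $|w_i|=1$, and $w^m=\prod_i w_i^{m_i}$ for $m\in\mathbb Z^r$. Numbers $\xi_1,\dots,\xi_r$ are *independent* if $\xi^m=1$ only for $m=0$.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. We call a set *tame* if it is definable in some o-minimal expansion of the real field [13]. This includes every set given by a finite formula with real quantifiers, polynomials, exponentials and logarithms [14]. A countable tame set is finite. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It lies between NP and PSPACE [15].

Cones are convex and contain $0$. A cone $K$ is *pointed* if $K\cap -K=\{0\}$. We use the following elementary facts.

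- A compact set whose convex hull avoids $0$ generates a closed pointed cone.
- A convex set and its closure have the same relative interior.
- A closed pointed cone $K$ is generated by its extreme rays, and there is a $\kappa$ with $|c|\le\kappa|c+c'|$ for all $c,c'\in K$.
- The *face of $K$ generated by* $q\in K$ is $\Phi=\{c\in K\mid q-\varepsilon c\in K\text{ for some }\varepsilon>0\}$. If a sum of elements of $K$ lies in $\Phi$, so does each summand. Moreover, $K\cap\operatorname{span}\Phi=\Phi$, and $K$ is pointed modulo $\operatorname{span}\Phi$.

## II. Problem Formulation

Let $x^+=Mx$ with $M\in\mathbb Q^{n\times n}$, and let $\mathcal X=\mathcal P(G,g)$ with $G,g$ rational. For a Markov chain, the inequalities defining $\Delta$ are included among the constraints. Put

$$\mathcal O_t=\{x\mid M^kx\in\mathcal X,\ 0\le k\le t\},\qquad \mathcal O_\infty=\bigcap_{t\ge0}\mathcal O_t .$$

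The descriptions we compute have the form

$$\mathcal O_\infty=\{x\in\mathcal O_\tau\mid p_i(x,w)\ge0\ \text{ for all }w\in\mathbb T^r,\ i=1,\dots,h\},\tag{1}$$

where each $p_i$ is a real trigonometric polynomial in $w$ whose coefficients are affine in $x$.

**Theorem II.1.** *For a rational matrix $M$ and a rational polyhedron $\mathcal X$, the following hold.*

*(a) If $\mathcal O_\infty$ is tame, then it has the form (1) and is therefore semialgebraic.*

*(b) There is an algorithm that halts on every such input, and either returns a description (1) with algebraic coefficients or correctly reports that $\mathcal O_\infty$ is not tame.*

*(c) Deciding whether $\mathcal O_\infty$ is semialgebraic is $\exists\mathbb R$-complete. This remains true when $M$ is positive and doubly stochastic and $\mathcal X=\{x\in\Delta\mid x\le g\}$.*

By (b) and quantifier elimination, one can also decide whether a proposed semialgebraic set with rational coefficients equals $\mathcal O_\infty$. If $M$ has real spectrum, the construction gives $r=0$. For the reversible chains considered in [4], with rational data, $\mathcal O_\infty$ is thus either a polytope or not tame.

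We work with the constraints in place of the states. On the space $V'$ of affine functions on $\mathbb R^n$, define $T_0f=f\circ M$. Let $B'$ consist of the constant function $1$ and the components of $g-Gx$. To remove the eigenvalue zero, set

$$V=T_0^{n+1}V',\qquad B_0=T_0^{n+1}B',\qquad C=\operatorname{cone}\{T_0^kb\mid b\in B_0,\ k\ge0\}.$$

Then $T_0$ is invertible on $V$, and $1\in B_0$. Write $d=\dim V$, and let $\overline C$ be the closure of $C$. By construction,

$$\mathcal O_\infty=\{x\in\mathcal O_n\mid f(x)\ge0\text{ for all }f\in\overline C\}.\tag{2}$$

**Lemma II.2.** *$\mathcal O_\infty$ is empty iff $-1\in\overline C$. If $\mathcal O_\infty$ is nonempty and tame, then $\overline C$ is tame.*

*Proof.* Let $C'$ be the closed cone generated by the orbits of $B'$, so that $\overline C$ is the closure of $T_0^{n+1}C'$. A linear functional on $V'$ is a pair $(x,s)$, where $(x,1)$ is evaluation at $x$.

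If $-1\notin\overline C$, then $-1\notin C'$. A separating functional has $s>0$, and $x/s\in\mathcal O_\infty$. The converse follows from (2).

Now let $x_0\in\mathcal O_\infty$ and $f\notin C'$. A functional that is nonnegative on $C'$ and negative at $f$ has $s\ge0$. Adding a small positive multiple of $(x_0,1)$ and rescaling gives a point of $\mathcal O_\infty$ where $f<0$. Hence $C'$ is the set of affine functions that are nonnegative on $\mathcal O_\infty$. This defines $C'$, and then $\overline C$, from $\mathcal O_\infty$ by a first-order formula. ∎

## III. Invariant Set Computation

### A. Limits of the Constraints

Choose a maximal independent subfamily $\xi_1,\dots,\xi_r$ of the phases $\lambda/|\lambda|$ of the eigenvalues of $T_0$. There are an integer $L\ge1$ and vectors $m_\lambda\in\mathbb Z^r$ such that

$$(\lambda/|\lambda|)^L=\xi^{m_\lambda}\quad\text{for every eigenvalue }\lambda.\tag{3}$$

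Put $T=T_0^L$ and $B=\{T_0^ib\mid b\in B_0,\ 0\le i<L\}$. By independence, no quotient of two distinct eigenvalues of $T$ is a root of unity. For a finite set $S$, define

$$C_t(S)=\operatorname{cone}\{T^kc\mid c\in S,\ 0\le k\le t\},\qquad C(S)=\bigcup_tC_t(S),\qquad\langle S\rangle=\operatorname{span}C(S).$$

In particular, $C=C(B)$.

Write $T=T_s(I+N)$, with $T_s$ semisimple, $N$ nilpotent, and the two commuting. Let $E_\rho$ be the spectral projector for the eigenvalues of modulus $\rho$. The *type* of a vector $b\ne0$ is the lexicographically largest pair $(\rho,j)$ with $N^jE_\rho b\ne0$. Its *leading part* is $\ell(b)=N^jE_\rho b$. There are at most $d$ types. We give $0$ a type below all others and set $\ell(0)=0$. The binomial theorem gives

$$T^kb=s_k\big(R^k\ell(b)+o(1)\big),\qquad s_k=\tbinom kj\rho^k,\quad R=T/\rho.\tag{4}$$

Vectors in $\ker N\cap E_\rho V$ are called *toric of modulus $\rho$*. Leading parts are toric. On this subspace, $R$ is diagonalizable with eigenvalues of modulus one. The closure of its powers is therefore a compact group $\Gamma$, and each element of $\Gamma$ is a limit of $R^k$ along a sequence $k\to\infty$. For toric $z$, let $\Omega(z)=\Gamma z$. By Kronecker's theorem, the powers of $(\xi_1,\dots,\xi_r)$ are dense in $\mathbb T^r$. Hence

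$$\Omega(z)=\Big\{\sum_\mu w^{m_\mu}z_\mu\ \Big|\ w\in\mathbb T^r\Big\},\tag{5}$$

where $z_\mu$ is the component of $z$ for the eigenvalue $\mu=\lambda^L$ of $T$, and $m_\mu$ stands for $m_\lambda$. Define

$$D(S)=\operatorname{cone}\bigcup_{c\in S}\Omega(\ell(c)).$$

This cone is semialgebraic by (5) and Carathéodory's theorem, and it lies in $\overline{C(S)}$ by (4). The maps $T$, $E_\rho$ and $I-E_\rho$ send it into itself, and $N$ vanishes on it.

All these definitions also apply in a quotient of $V$ by a $T$-invariant subspace. The image of a toric vector $z$ is toric, and its torus is the image of $\Omega(z)$. Other vectors may acquire new leading parts in the quotient.

### B. Conceptual Algorithm

The first step is to remove the lines contained in $\overline C$. It uses a form of the classical test for controllability with nonnegative inputs [16].

**Lemma III.1.** *$C(S)$ is a subspace iff, for every positive eigenvalue $\mu$ of $T$, there are weights $y_c>0$ with $\sum_{c\in S}y_cc\in(T-\mu I)\langle S\rangle$.*

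*Proof.* (Necessity) Write $-\sum_cc=\sum_cp_c(T)c$, where the polynomials $p_c$ have nonnegative coefficients, and take $y_c=1+p_c(\mu)$.

(Sufficiency) Suppose $C(S)\ne\langle S\rangle$. Its dual cone in $\langle S\rangle^*$ is nonzero, closed and pointed, and the injective map $\varphi\mapsto\varphi T$ preserves it. By Brouwer's theorem, it contains a $\varphi\ne0$ with $\varphi T=\mu\varphi$ and $\mu>0$. This functional vanishes on $(T-\mu I)\langle S\rangle$. It is nonnegative and not identically zero on $S$, so the weights cannot exist. ∎

Call a chain of invariant subspaces $0=W_0\subsetneq\dots\subsetneq W_s=W$ *admissible* if each $W_{i+1}/W_i$ equals $C(S_i)$ for some $S_i\subseteq B\cup\ell(B)$, with leading parts taken in $V/W_i$. By induction, $W\subseteq\overline C$. In $V/W$, put

$$A=\ell(B),\qquad K_t=D(A)+C_t(B),\qquad K=\bigcup_tK_t.\tag{6}$$

**Lemma III.2.** *If the admissible chain cannot be extended, then $K$ is closed and pointed, and its preimage in $V$ is $\overline C$.*

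*Proof.* Work in $V/W$. The largest subspace of $C(B\cup A)$ is invariant under $T$, and hence under $T^{-1}$. It is generated as a cone by the orbit points it contains, so it equals $C(S)$ for some $S\subseteq B\cup A$. Since the chain cannot be extended, $C(B\cup A)$ is pointed.

For each nonzero $b\in B$ of type $(\rho,j)$, take the torus $\Omega(\ell(b))$ and the points $T^kb/\max(s_k,\rho^k)$. By (4), these form a compact set $Z$, which generates $K$.

Let $\Xi=I+T+\dots+T^{d-1}$. We claim that $\Xi y$ is a nonzero element of $C(B\cup A)$ for every $y\in Z$. For orbit points, this follows from pointedness. If $y\in\Omega(a)$, then also $a\in\Omega(y)$, so $y,Ty,\dots,T^{d-1}y$ span $\langle a\rangle$. They lie in $\overline{C(a)}$, so their sum is in the relative interior of $C(a)$. That sum is nonzero because $C(a)$ is nonzero and pointed.

The claim shows that $0\notin\operatorname{conv}Z$, so $K$ is closed and pointed. It lies between $C(B)$ and its closure, and therefore equals that closure. Since $W\subseteq\overline C$, its preimage is $\overline C$. ∎

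We call such a chain *maximal*. For a maximal chain, Lemma II.2 shows that $\mathcal O_\infty=\emptyset$ iff $1\in W$. Otherwise, the conceptual algorithm increases $t$ until $K_t=K_{t+1}$. Each comparison is effective by Tarski's theorem. Since $TK_t\subseteq K_{t+1}$, equality holds exactly when $K=K_t$.

**Proposition III.3.** *Let the chain be maximal and $\mathcal O_\infty\ne\emptyset$. Then $\mathcal O_\infty$ is tame iff $K=K_t$ for some $t$. In that case it has the form (1) with $\tau=n+L(t+1)$.*

*Proof.* If $\mathcal O_\infty$ is tame, then so is $K$, by Lemmas II.2 and III.2. The unit vectors that span extreme rays of $K$ and lie outside $D(A)$ then form a tame set. Each is a multiple of some $T^kb$, so this set is countable and hence finite. Thus $K=K_t$ for some $t$.

Conversely, let $K=K_t$. Then $\overline C$ is generated by $W$, by $C_t(B)$, and by linear lifts of the tori $\Omega(a)$, $a\in A$. Substituting in (2) and using (5) gives (1). A basis of $W$ and its negative contribute polynomials that are constant in $w$. ∎

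The empty set has the form (1) with $p_1=-1$, so Theorem II.1(a) is proved.

### C. Deciding Termination

Consider data $(T,B,A)$ on a quotient of $V$, where $A$ is any finite set of toric vectors. Define $K_t$ and $K$ as in (6). We need to know whether the orbit of a vector eventually stays in one $K_t$.

Let $b\ne0$ have type $(\rho,j)$ and leading part $z$. A *reduction* of $b$ is a pair $(q,S)$, with $Tq=\rho q$ and $S\subseteq B\cup A$, such that

- **(R1)** $z-q\in D(A)+D(S)$;
- **(R2)** $U=C(S\cup\{-q\})$ is a subspace;
- **(R3)** $j=0$ or $z\in U$.

The choices $q=0$ and $S=\emptyset$ are allowed. Informally, $q$ is a nonrotating share of the leading part, and it can absorb lower-order terms in the directions of $U$.

The *remainder* of the reduction is the image of $b-z$ modulo $U$. Call $b$ *reducible* if $b=0$, or if it has a reduction whose remainder is reducible for the images of $T$, $B$ and $A$ modulo $U$. The set $A$ is carried to the quotient and is not recomputed there.

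The remainder has smaller type than $b$. Indeed, $E_\rho(b-z)=0$ if $j=0$, and $N^jE_\rho b\in U$ otherwise. So at most $d$ reductions occur in succession.

**Lemma III.4.** *If $b$ is reducible, then there is a $t$ such that $T^kb\in K_t$ for all large $k$.*

*Proof.* Let $Q_t$ be the convex hull of $0$, the tori $\Omega(a)$ for $a\in A$, and the points $T^ic$ for $c\in B$ and $i\le t$. This compact set generates $K_t$. We prove the stronger statement that, for some $t$ and $\kappa$,

$$T^kb\in\kappa\,|T^kb|\,Q_t\quad\text{for all large }k.\tag{7}$$

We use induction on the number of reductions. The case $b=0$ is trivial, so let $(q,S)$ be the first reduction.

By (R2), $U=C(S)-\mathbb R_+q$. Writing $q\in U$ in this form shows that $q\in C(S)$. For any $u\in U$, it follows that $q+\varepsilon u\in C(S)$ for small $\varepsilon>0$. Thus $q$ is interior to $C(S)$ in $U$.

Applying $E_\rho$ to (R1) gives $z=q+a+a'$, where $a\in D(A)$ and $a'\in D(S)$ are nonnegative combinations of torus points of modulus $\rho$. The vectors $R^ka$ stay in a fixed multiple of $Q_0$. Since $\Omega(a')\subseteq\overline{C(S)}$, the compact set $q+\Omega(a')$ is interior to $C(S)$ in $U$. Some compact neighborhood $Y$ of it in $U$ is therefore covered by finitely many simplices with vertices in $C(S)$. Hence $Y$ lies in a fixed multiple of some $Q_t$.

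By (4), $T^kb=s_kR^kz+e_k$ with $e_k=o(s_k)$. By (R3), $e_k\equiv T^k(b-z)$ modulo $U$. Apply (7) to the remainder, with the quotient norm, and lift the result. After increasing $t$, we obtain for large $k$

$$e_k=y_k+u_k,\qquad y_k\in\kappa'|e_k|Q_t,\quad u_k\in U.$$

Both $y_k$ and $u_k$ are $o(s_k)$. Therefore

$$T^kb=s_kR^ka+s_k\big(q+R^ka'+u_k/s_k\big)+y_k,$$

and the vector in parentheses eventually lies in $Y$. By (4), $s_k=O(|T^kb|)$, which proves (7). ∎

For the converse, we use the Skolem–Mahler–Lech theorem [17] in the following form. Suppose that no quotient of two of the distinct nonzero numbers $\beta_i$ is a root of unity. If $\sum_ic_i\beta_i^k=0$ for infinitely many $k\in\mathbb N$, then all $c_i=0$. We need no bound on the zeros, because the theorem serves only to prove that a reduction exists.

**Lemma III.5.** *Suppose that $K$ is pointed and $K=K_t$. If $T^kb\in K$ for all large $k$, then $b$ is reducible.*

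*Proof.* Let $b\ne0$ have type $(\rho,j)$ and leading part $z$, and put $E=E_\rho$ and $D=D(A)$. We construct a reduction such that, modulo $U$, the cone $K$ is pointed and contains $T^k(b-z)$ for large $k$. The lemma then follows by induction on the type.

*Step 1: a moving face.* The cone $K=K_t$ is pointed and is generated by a compact set of nonzero vectors, so it is closed. Applying $|c|\le\kappa|c+c'|$ along orbits and using (4) gives

$$\operatorname{type}(c)\le\operatorname{type}(c+c')\qquad(c,c'\in K).\tag{8}$$

Let $H=K\cap\ker N\cap\operatorname{im}E$. This closed cone is invariant under $R$, and hence under the group $\Gamma$. By (4), $z\in H$. Likewise, if $c\in K$ has type at most $(\rho,i)$, then $N^iEc$ is either $0$ or $\ell(c)$, and so lies in $H$.

Let $F$ be the face of $H$ generated by $z$. Each $R^kF$ is a face of $H$, and

$$F_0=\bigcap_{k\in\mathbb Z}R^kF$$

is a closed $\Gamma$-invariant cone.

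Suppose a vector $y$ lies in $R^kF$ for infinitely many $k\ge0$. For each functional $\varphi$ vanishing on $F$, the exponential sum $\varphi(R^{-k}y)$ has infinitely many zeros. By the Skolem–Mahler–Lech theorem, it vanishes for all $k\in\mathbb Z$. Thus $R^{-k}y\in H\cap\operatorname{span}F=F$ for all $k$, and $y\in F_0$.

Apply this to the finitely many vectors $N^iEc$, where $i\in\{0,j\}$ and $c$ is a generator of $C_t(B)$. There is a $k_0$ such that any of them that lies in $R^kF$ for some $k\ge k_0$ lies in $F_0$.

*Step 2: a decomposition.* Let $k\ge k_0$ and $i\in\{0,j\}$. Suppose $y\in K$ has type at most $(\rho,i)$ and $N^iEy\in R^kF$. We claim that

$$y=y'+y'',\qquad y'\in D,\quad y''\in C_t(B),\quad N^iEy''\in F_0.\tag{9}$$

Write $y=y'+\sum_l\alpha_lc_l$, with $y'\in D$, $\alpha_l>0$, and generators $c_l$ of $C_t(B)$. By (8), $N^iE$ maps every summand into $H$. The sum of these images lies in the face $R^kF$, so each $N^iEc_l$ does too. By the choice of $k_0$, each lies in $F_0$. This proves (9).

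*Step 3: the reduction.* Averaging a relative interior point of $F_0$ over $\Gamma$ gives a relative interior point $q$ with $Tq=\rho q$. Scale it down so that $z-q\in F$. Let $\Phi$ be the face of $K$ generated by $q$, and set

$$U=\operatorname{span}\Phi=\Phi-\mathbb R_+q,\qquad S=(B\cup A)\cap\Phi.$$

Then $F_0\subseteq\Phi$, $T\Phi\subseteq\Phi$ and $TU=U$, and $K$ is pointed modulo $U$.

The face $\Phi$ is generated by the orbit points and torus points of $K_t$ that it contains. If $T^ic\in\Phi$ with $c\in B$, then $c\in K\cap U=\Phi$. If $y\in\Omega(a)\cap\Phi$ with $a\in A$, then $a\in\Omega(y)\subseteq U$, so $a\in\Phi$. All these generators therefore come from $S$, and $C(S)$ is dense in $\Phi$. The convex cone $C(S)-\mathbb R_+q$ is then dense in $U$, so it equals $U$. This is (R2).

Next, write $f\in F_0$ as a positive combination of these generators. By (8), each has type at most $(\rho,0)$, so $E$ maps it into $D(S)$. Since $f=Ef$, we obtain $F_0\subseteq D(S)$. Now apply (9) with $i=0$ to $y=R^k(z-q)$. It gives $y=Ey\in ED+F_0$. This cone is $\Gamma$-invariant, so

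$$z-q\in ED+F_0\subseteq D+D(S),$$

which is (R1).

Finally, apply (9) with $i=j$ to $y=T^kb$ for large $k$. This is allowed because $N^jEy=\rho^kR^kz\in R^kF$.

If $j\ge1$, then $N^jEy'=0$, so $z\in F_0\subseteq U$. This gives both (R3) and $T^k(b-z)\in K+U$. If $j=0$, then (R3) holds automatically, and

$$T^k(b-z)=(I-E)y'+y''-Ey''\in K+U.$$

The reduction has all the required properties. ∎

**Theorem III.6.** *$\mathcal O_\infty$ is semialgebraic iff there is an admissible chain for which either $1\in W$ or every $b\in B_0$ is reducible for the data (6). If $\mathcal O_\infty$ is semialgebraic, every maximal chain has this property.*

*Proof.* (Sufficiency) If $1\in W$, then $\mathcal O_\infty$ is empty. Otherwise, Lemma III.4 gives a $t$ such that the preimage $K'\subseteq\overline C$ of $K_t$ contains the whole $T$-orbit of each $b\in B_0$. The semialgebraic cone $\sum_{i<L}T_0^iK'$ lies between $C$ and $\overline C$. Its closure $\overline C$ is therefore semialgebraic, and so is $\mathcal O_\infty$ by (2).

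(Necessity) Take a maximal chain with $1\notin W$. Then $K$ is pointed by Lemma III.2 and equals some $K_t$ by Proposition III.3. Lemma III.5 applies to each $b\in B_0$. ∎

As seen in the proof of Lemma III.4, (R2) forces $q\in C(S)$, and hence $U=\langle S\rangle$. Only finitely many quotients can therefore occur, and all have algebraic data. For each $S$, the existence of $q$ is an existential sentence over the reals, by (5) and Lemma III.1. Reducibility is thus decidable. The data (3) can be found by a finite search, using Lemma IV.1 below. This yields Algorithm 1 and proves Theorem II.1(b).

**Algorithm 1.** *Exact description of $\mathcal O_\infty$, or a report that none exists.*

1. Compute the data (3), and form $T$ and $B$.
2. Extend an admissible chain until it is maximal, using Lemma III.1.
3. If $1\in W$, return $\emptyset$.
4. If some $b\in B_0$ is not reducible for the data (6), return "not tame".
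5. Set $t\gets0$. While $K_t\ne K_{t+1}$, set $t\gets t+1$.
6. Return the description (1) given by Proposition III.3.

## IV. Complexity for Linear Systems and Markov Chains

### A. Upper Bound

A problem is in $\exists\mathbb R$ iff its positive instances have certificates, made of bits and real numbers, that can be checked in polynomial time with exact real arithmetic and comparisons at unit cost [18]. Theorem III.6 suggests such a certificate. Two difficulties remain: $B$ may be exponentially large, and the independence of the phases must be certified.

The next lemma handles the second difficulty. Bounding multiplicative relations through heights is a known method [19], and algorithms for relations among polynomial roots are studied in [20]. The quadratic form we use is a variant of the $L^2$ height of [21]. Below, "poly" denotes a polynomial in the input length.

**Lemma IV.1.** *The integers $L$ and $m_\lambda$ in (3) can be chosen with polynomial bit length. The independence of a subfamily of the phases has a certificate that can be checked in polynomial time.*

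*Proof.* Let $\chi$ be the characteristic polynomial of $T_0$. The splitting field $\mathbb F$ of $\chi(X^2)$ contains all the phases and has degree $\delta\le(2d)!$. For each prime $p$, fix an extension $v_p$ of the $p$-adic valuation to $\mathbb F$. For $\alpha\in\mathbb F^\times$, put

$$\|\alpha\|^2=\frac1\delta\sum_{\sigma\in\operatorname{Gal}(\mathbb F/\mathbb Q)}\Big((\log|\sigma\alpha|)^2+\sum_pv_p(\sigma\alpha)^2\Big).$$

This is a sum of squares of homomorphisms, and it vanishes on roots of unity.

If $\alpha$ is not an algebraic unit, then some $|v_p(\sigma\alpha)|\ge1/\delta$. If it is a unit but not a root of unity, then some conjugate has modulus greater than $1+1/(30\delta^2\log6\delta)$, by the theorem of Blanksby and Montgomery [22]. In both cases $\|\alpha\|^2\ge\eta$, for an explicit $\eta=2^{-\mathrm{poly}}$.

Modulo roots of unity, the phases therefore generate a Euclidean lattice. By Minkowski's theorem, every sublattice of rank $k\ge1$ has Gram determinant at least $(\eta/k)^k$. The Gram determinant of $k$ phases is thus at least this number if they are independent, and is zero otherwise.

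The Gram entries follow by polarization from the values $\|\alpha\|^2$, where $\alpha$ is a phase or a product of two phases. The minimal polynomials of these numbers have polynomial degree and can be computed in polynomial time. The value $\|\alpha\|^2$ is determined by the complex roots of the minimal polynomial, together with its Newton polygons at the primes dividing its leading and constant coefficients. The certificate lists the prime factorizations of those coefficients. The determinant can then be evaluated to polynomially many digits, which distinguishes the two cases.

The Gram entries are at most $2^{\mathrm{poly}}$. By Hadamard's inequality and the lower bound above, a maximal independent subfamily spans a sublattice of index $\iota\le2^{\mathrm{poly}}$. By Cramer's rule, the $\iota$th power of each phase is a root of unity times $\xi^m$, with $|m|\le2^{\mathrm{poly}}$. The number $\omega$ of roots of unity in $\mathbb F$ is at most $2\delta^2$. Take $L=\iota\omega$. ∎

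**Theorem IV.2.** *For rational $M$, $G$ and $g$, deciding whether $\mathcal O_\infty$ is semialgebraic is in $\exists\mathbb R$.*

*Proof.* The certificate first supplies the real and imaginary parts of the eigenvalues, their moduli, the data (3), and the certificate of Lemma IV.1. The verifier matches these numbers with their minimal polynomials and isolating discs, and checks (3) by repeated squaring.

Repeated squaring also computes $T$, any one element $T_0^ib$ of $B$, and any monomial $w^{m_\lambda}$ in polynomially many arithmetic operations. Since the eigenvalues are available, spectral projectors, quotients, types and leading parts need only linear algebra.

The certificate next supplies an admissible chain and, unless $1\in W$, a sequence of reductions for each $b\in B_0$. The chain and each sequence have length at most $d$. Elements of $B$ and their leading parts are named by pairs $(i,b)$, with $i$ in binary. It remains to bound the size of each step.

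By Steinitz's theorem, a set that positively spans a space of dimension at most $d$ has a subset of at most $2d$ elements that does so. Each $S_i$ in the chain can therefore be taken to have at most $2d$ elements. By Carathéodory's theorem, (R1) involves at most $d$ torus points. In a reduction, we may thus replace $S$ by a subset of at most $3d$ elements without changing $U$ or losing (R1).

The subspace conditions are certified by the weights of Lemma III.1. Condition (R1) is certified by nonnegative coefficients and parameters $w\in\mathbb T^r$ in (5). The remaining conditions are linear algebra.

Theorem III.6 shows that such a certificate exists iff $\mathcal O_\infty$ is semialgebraic. Its sufficiency part does not require a maximal chain, so the verifier never enumerates $B$. ∎

### B. Lower Bound

Every homogeneous problem occurs in a Markov chain with some bins at capacity. The construction perturbs a rank-one chain, a standard device for encoding linear recurrences in Markov chains (compare [6]).

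**Lemma IV.3.** *Let $\Theta\in\mathbb Q^{e\times e}$ and $G'\in\mathbb Q^{m\times e}$, and let $\mathcal Q=\{y\mid G'\Theta^ky\ge0\text{ for all }k\ge0\}$. One can construct in polynomial time a positive doubly stochastic matrix $M$ of size $n=m+e+1$ and a vector $g$ such that, for $\mathcal X=\{x\in\Delta\mid x\le g\}$, the set $\mathcal O_\infty$ is semialgebraic iff $\mathcal Q$ is.*

*Proof.* Put $v=\mathbf 1/n$, and define

$$Jy=\big(-G'y,\ y,\ \mathbf 1^TG'y-\mathbf 1^Ty\big),\qquad(\Pi x)_i=x_{m+i}-\mathbf 1^Tx/n\quad(1\le i\le e).$$

Then $\mathbf 1^TJ=0$, $\Pi\mathbf 1=0$ and $\Pi J=I$. For a small rational $\varepsilon>0$, the matrix $M=v\mathbf 1^T+\varepsilon J\Theta\Pi$ is positive and doubly stochastic. Its powers are $M^k=v\mathbf 1^T+\varepsilon^kJ\Theta^k\Pi$ for $k\ge1$.

Let $g_i=1/n$ for $i\le m$, and $g_i=1$ otherwise. Then

$$\mathcal O_\infty=\{x\in\mathcal X\mid\Theta\Pi x\in\mathcal Q\},\qquad\mathcal Q=\operatorname{cone}\{y\mid v+Jy\in\mathcal O_\infty\}.\tag{10}$$

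The second identity holds because $v+Jy\in\mathcal O_\infty$ iff $y\in\mathcal Q$ and $v+Jy\ge0$. Each set is thus semialgebraic if the other is. ∎

**Theorem IV.4.** *Deciding whether $\mathcal O_\infty$ is semialgebraic is $\exists\mathbb R$-hard for rational positive doubly stochastic chains with rational density upper bounds.*

*Proof.* It is $\exists\mathbb R$-complete to decide whether equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ have a common solution in $[1/2,2]^r$ [23]. Substitute $x_i=\frac54+\frac34\operatorname{Re}w_i$ and sum the squared residuals. This gives a nonnegative function

$$f(w)=c_0+\sum_{i=1}^hc_i\operatorname{Re}w^{m_i}\qquad(w\in\mathbb T^r),$$

with rational $c_i$ and $\|m_i\|_1\le4$. It has a zero iff the equations are solvable. We may assume $h\ge1$.

*Step 1: a moment problem.* Consider finitely supported nonnegative measures $\nu_0,\dots,\nu_h$ on $\mathbb T^{r+1}$, with coordinates $(w,\zeta)$, subject to

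$$\int d\nu_i=1\quad(i\ge0),\qquad\int w^{m_i}\bar\zeta\,d\nu_i=1\quad(i\ge1),$$

$$\int w^{m_i}d\nu_0-\int w^{m_i}d\nu_i=0\quad(i\ge1),\qquad\sum_{i\ge1}c_i\int\zeta\,d\nu_i=-c_0.\tag{11}$$

The first two families force $\zeta=w^{m_i}$ on the support of $\nu_i$. The others then give $\int f\,d\nu_0=0$, so $f$ has a zero.

Conversely, suppose $f(w)=0$. Let $\nu_0$ put mass $1/2$ on each of $(w,1)$ and its complex conjugate. Let $\nu_i$ do the same for $(w,w^{m_i})$. These measures satisfy (11).

*Step 2: a linear system.* Each equation in (11) involves just one monomial in $(w,\zeta)$. Let $Y$ have one coordinate per equation, real for the mass equations and complex for the others. Let $a_i\in Y$ list the coefficients of $\nu_i$, and let $z\in Y$ list the right-hand sides.

Take Gaussian primes $\pi_1,\dots,\pi_{r+1}$ above the first $r+1$ primes congruent to $1$ modulo $4$. By unique factorization, the numbers $\xi_l=\pi_l/\bar\pi_l$ are independent. Let $T$ multiply each coordinate of $Y$ by the value of its monomial at $\xi$. Over the reals, $T$ is a rational orthogonal matrix of polynomial size. By Kronecker's theorem, (11) is solvable iff

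$$z\in D_0:=\operatorname{cone}\bigcup_i\Omega(a_i).$$

The cone $D_0$ is closed, since the mass coordinates of each generator sum to one.

Adjoin two basis vectors $p$ and $u$, with $Tp=p$ and $Tu=u/2$. Let

$$B=\{a_0,\dots,a_h,\ p+u,\ p-u,\ z+p+u\}.$$

The cone $\overline{C(B)}$ is generated by the tori $\Omega(a_i)$ and $\Omega(z)+p$, the vectors $p\pm u$, and the points $T^kz+p+2^{-k}u$. Indeed, these form a compact set on which the mass coordinates and the $p$-coordinate sum to at least one.

*Step 3: the two cases.* If $z\in D_0$, then $\overline{C(B)}=D_0+\operatorname{cone}\{p\pm u\}$, which is semialgebraic.

Suppose $z\notin D_0$. Let $y\in\Omega(z)$ and $\eta>0$ satisfy $y+p+\eta u\in\overline{C(B)}$. Expand this vector in the generators:

$$y+p+\eta u=y_0+y_1+\sum_l\alpha_l(z_l+p+\eta_lu),$$

with $y_0\in D_0$, $y_1\in\operatorname{cone}\{p\pm u\}$, $z_l\in\Omega(z)$ and $\alpha_l>0$.

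The $p$-coordinate gives $\sum_l\alpha_l\le1$. The distance to $D_0$ is sublinear on $Y$ and is a positive constant on $\Omega(z)$, so $\sum_l\alpha_l\ge1$. Hence $y_1=0$, and the mass coordinates give $y_0=0$. Since $\Omega(z)$ lies on a sphere, every $z_l$ equals $y$. Some $\eta_l$ is positive, so $y=T^kz$ for some $k$. We have shown that

$$\{y\in\Omega(z)\mid y+p+\eta u\in\overline{C(B)}\text{ for some }\eta>0\}=\{T^kz\mid k\ge0\}.$$

This set is countably infinite, because $z$ has a nonzero coordinate for the monomial $w^{m_1}\bar\zeta$. So $\overline{C(B)}$ is not semialgebraic.

Finally, take $\Theta=T^T$ and let the rows of $G'$ be the elements of $B$. Then $\mathcal Q$ is the dual cone of $\overline{C(B)}$, so it is semialgebraic iff $f$ has a zero. Lemma IV.3 completes the reduction. ∎

Theorems IV.2 and IV.4 prove Theorem II.1(c).

**Remark 1.** When $r\le1$, the Fejér–Riesz theorem turns (1) into linear matrix inequalities with auxiliary variables. This is not possible in general. The nonnegative trigonometric polynomials of a given degree on $\mathbb T^2$ form a cone $\mathcal Q$ as in Lemma IV.3, with $\Theta$ the shift by $(\xi_1,\xi_2)$ from the last proof and the single constraint $f(1,1)\ge0$. Scheiderer [24] proved that every semialgebraic set of dimension at least two has a polynomial image whose closed convex hull has no semidefinite representation. By duality, $\mathcal Q$ has none for some degree. Affine preimages and conic hulls preserve such representations. Thus (10) gives a Markov chain whose maximal invariant set is semialgebraic but has no semidefinite representation.

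## V. Examples

Consider a swarm on four bins with

$$M=\frac1{25}\begin{bmatrix}9&3&6&7\\7&9&3&6\\6&7&9&3\\3&6&7&9\end{bmatrix},\qquad x_1\le\frac14 .$$

The chain is ergodic, and its uniform steady state fills the first bin to capacity. Put $y=x_1-x_2+x_3-x_4$, $\zeta=(x_1-x_3)+\mathrm i(x_2-x_4)$ and $\gamma=(3+4\mathrm i)/5$. Then

$$4x_1[k]-1=5^{-k}\big(y+2\operatorname{Re}(\gamma^k\zeta)\big).$$

Since $\gamma$ is not a root of unity,

$$\mathcal O_\infty=\{x\in\Delta\mid y+2|\zeta|\le0\}.$$

This set is not a polytope, so the iteration of [4] never stops. One torus of constraints describes it exactly.

The second example shows that the spectrum alone does not decide the question. On $\mathbb R^4$, let

$$y_0^+=y_0,\qquad(y_1+\mathrm iy_2)^+=\gamma(y_1+\mathrm iy_2),\qquad y_3^+=y_3/2.$$

For a rational $\theta>0$, impose

$$y_0+y_1\ge0,\qquad y_0\pm y_3\ge0,\qquad b:=y_0+\theta y_1+y_3\ge0.$$

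The system is homogeneous and invertible, so we can apply the test directly to these four linear functions, with $L=1$ and $W=0$. Lemma IV.3 turns it into a chain on nine bins.

The first constraint is reducible with $q=0$ and $S=\emptyset$. The next two are reducible with $q=y_0$ and $S=\{y_0\pm y_3\}$. The last has leading part $y_0+\theta y_1$.

If $\theta<1$, take $q=(1-\theta)y_0$ and $S=\{y_0\pm y_3\}$. Then $U=\operatorname{span}\{y_0,y_3\}$, and the remainder is zero. The maximal invariant set is

$$\Big\{y\in\mathcal O_\tau\ \Big|\ \sqrt{y_1^2+y_2^2}\le y_0\Big\},\qquad\tau=\Big\lceil\log_2\frac1{1-\theta}\Big\rceil .$$

If $\theta\ge1$, the leading part spans an extreme ray of the circular cone $D(A)$. This forces $q=0$ and $U=0$, leaving the remainder $y_3$. No nonzero multiple of $y_3$ lies in $K$, so this remainder has no reduction. The maximal invariant set is therefore not tame.

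## VI. Conclusion

For rational linear dynamics and rational polyhedral constraints, the maximal invariant set either has no tame description or is given by finitely many time steps and finitely many tori of limiting constraints. We have shown how to decide between these cases and how to compute the description in the second. The decision is $\exists\mathbb R$-complete, already for positive Markov chains with density upper bounds. We have not bounded the length of the description, and our results do not cover nonpolyhedral constraints, control inputs or disturbances.

## References

[1] E. G. Gilbert and K. T. Tan, "Linear systems with state and control constraints: The theory and application of maximal output admissible sets," *IEEE Trans. Automat. Control*, vol. 36, 1991.

[2] A. A. Ahmadi and O. Günlük, "Robust-to-dynamics optimization," arXiv:1805.03682.

[3] H. R. Ossareh and I. Kolmanovsky, "On complexity bounds for the maximal admissible set of linear time-invariant systems," *IEEE Trans. Automat. Control*, vol. 69, 2024.

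[4] D. Janak and B. Açıkmeşe, "Maximal invariant set computation and design for Markov chains," arXiv:1905.00947.

[5] L. Dai and B. Xia, "Non-termination sets of simple linear loops," arXiv:1206.0232.

[6] S. Akshay, T. Antonopoulos, J. Ouaknine, and J. Worrell, "Reachability problems for Markov chains," *Inform. Process. Lett.*, vol. 115, 2015.

[7] L. Farina and L. Benvenuti, "Polyhedral reachable set with positive controls," *Math. Control Signals Systems*, vol. 10, 1997.

[8] L. Benvenuti and L. Farina, "The geometry of the reachability set for linear discrete-time systems with positive controls," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.

[9] A. Tiwari, "Termination of linear programs," in *Proc. CAV*, 2004.

[10] F. Frohn, J. Giesl, P. Giesl, and N. Lommen, "On deciding constant runtime of linear loops," arXiv:2601.08492.

[11] N. Fijalkow, P. Ohlmann, J. Ouaknine, A. Pouly, and J. Worrell, "Semialgebraic invariant synthesis for the Kannan–Lipton orbit problem," arXiv:1701.02162.

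[12] S. Almagor, D. Chistikov, J. Ouaknine, and J. Worrell, "O-minimal invariants for discrete-time dynamical systems," arXiv:1802.09263.

[13] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[14] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.

[15] J. Canny, "Some algebraic and geometric computations in PSPACE," in *Proc. STOC*, 1988.

[16] M. E. Evans and D. N. P. Murthy, "Controllability of discrete-time systems with positive controls," *IEEE Trans. Automat. Control*, vol. 22, 1977.

[17] C. Lech, "A note on recurring series," *Ark. Mat.*, vol. 2, 1953.

[18] J. Erickson, I. van der Hoog, and T. Miltzow, "Smoothing the gap between NP and ∃ℝ," in *Proc. FOCS*, 2020.

[19] D. W. Masser, "Linear relations on algebraic groups," in *New Advances in Transcendence Theory*. Cambridge Univ. Press, 1988.

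[20] T. Combot, "Computing linear relations between polynomial roots," *Math. Comp.*

[21] P. Fili and Z. Miner, "Orthogonal decomposition of the space of algebraic numbers and Lehmer's problem," *J. Number Theory*, vol. 133, 2013.

[22] P. E. Blanksby and H. L. Montgomery, "Algebraic integers near the unit circle," *Acta Arith.*, vol. 18, 1971.

[23] M. Abrahamsen, A. Adamaszek, and T. Miltzow, "The art gallery problem is ∃ℝ-complete," *J. ACM*, vol. 69, 2022.

[24] C. Scheiderer, "Spectrahedral shadows," *SIAM J. Appl. Algebra Geom.*, vol. 2, 2018.
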